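# Limits of Heuristic Subset Selection on Game Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy selection of search heuristics achieves a $1-1/e$ fraction of the best possible utility, and one might hope to do better on two-dimensional game maps. We show that no polynomial-time algorithm guarantees a larger constant unless P = NP. This holds on grid maps with the octile distance as the default heuristic, equal weight on all pairs of cells, a candidate differential heuristic at every cell, and the budget given as input. On the same maps, the mean number of A\* expansions (with ties broken toward larger $g$) is NP-hard to approximate within $n^{1/2-\varepsilon}$, even for an algorithm allowed any constant multiple of the budget. Here $n$ is the number of open cells. The exponent is tight, because selecting nothing is always within a factor of $3\sqrt n$ of optimal.

## 1 Introduction

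A *differential heuristic* stores the distance from one landmark state to every other state, and turns these distances into lower bounds through the triangle inequality. Memory limits the number of landmarks, so they must be chosen with care. Rayner *et al.* [2013] score a choice by its *utility*, the total amount by which it improves on a default heuristic. They prove that greedy selection achieves a $1-1/e$ fraction of the optimum.

That proof uses nothing about the search graph, whereas their game maps are highly structured. The graph is a grid with obstacles, the default heuristic reflects its geometry, and the map itself determines the candidates. Existing hardness results do not respect this structure. It is therefore natural to ask whether game maps admit a better guarantee, either for utility or for the search effort that utility stands in for.

In this paper, we determine what can be guaranteed for both. We use the octile default, weight all pairs of cells equally, allow a landmark on every open cell, and treat the budget $d$ as input. Assume P ≠ NP. For every constant $\beta$, no polynomial-time algorithm using $\beta d$ landmarks can guarantee a $1-e^{-\beta}+\varepsilon$ fraction of the best utility of $d$ landmarks, which matches greedy selection. Nor can it guarantee a mean A\* effort within a factor of $n^{1/2-\varepsilon}$ of the best for $d$ landmarks, when ties are broken toward larger $g$. Up to a factor of $3n^{\varepsilon}$, this is the guarantee obtained by using no landmarks at all.

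Both results come from one family of maps. Almost all cells lie in rooms, and the rooms come in pairs that are close in the plane but far apart on foot. The default heuristic is nearly perfect between all other rooms, so the uniform objective is dominated by these pairs. A system of corridors controls which pairs each landmark can tell apart.

## 2 Background

Landmark heuristics appear in the ALT algorithm [Goldberg and Harrelson, 2005] and as differential heuristics [Sturtevant *et al.*, 2009]. Rayner *et al.* [2013] show that utility maximization is NP-hard, using candidates designed for the reduction. The closest result to ours is by Le and Ngo [2026, Theorem 11], who show that $1-1/e$ is optimal for landmarks when the input may supply an arbitrary candidate pool and query distribution. They note that their result covers neither uniform all-pairs queries nor the minimization of expansions. We settle both cases, on grid maps and without a restricted pool.

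For search effort, Bauer *et al.* [2010] prove that exactly minimizing ALT's search space is NP-hard. Fuchs [2010] gives a greedy guarantee for the complementary objective, the number of vertices excluded from the search. Eden *et al.* [2022] construct graphs on which compact heuristics of certain types must perform poorly. The obstacle in our maps is different: an excellent subset may exist but be hard to find.

Our reduction passes through a covering problem for curves in the plane. Several geometric coverage problems have approximation schemes [Chaplick *et al.*, 2016]. On the other hand, maximum coverage by lines is APX-hard [Dumitrescu and Jiang, 2013], and a recent preprint rules out constant-factor approximations for hitting lines [arXiv:2612.45013]. We need a particular gap for curves, which we derive directly from the hardness of maximum coverage [Feige, 1998].

We borrow two further tools. Our *sweeps* are a form of the allowable sequences of Goodman and Pollack [1980], and Lemma 2 is a weighted version of the known fact that distance between regions of a pseudoline arrangement counts separating pseudolines [Björner *et al.*, 1999]. The Cauchy–Schwarz argument in Lemma 1 is that of Babai *et al.* [1992].

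## 3 Subset Selection on Game Maps

A *map* is a connected set of $n$ open grid cells, given as a bitmap. A cardinal move costs 1. A diagonal move costs $3/2$ and is legal only if both cells beside it are open. We write $\delta$ for true distance. For cells whose coordinates differ by $x,y\ge0$, the default heuristic $h_{\rm oct}$ is the *octile distance* $\max\{x,y\}+\frac12\min\{x,y\}$. Every open cell $p$ provides a candidate
$$h_p(i,j)=|\delta(i,p)-\delta(j,p)|.$$
These are the rules of the *Game Maps* experiment of Rayner *et al.* [2013].

### 3.1 Optimization Problems

A set $H$ of landmarks gives the consistent heuristic $h^H=\max\{h_{\rm oct},\max_{p\in H}h_p\}$. Under uniform weights, its loss and utility are
$$\mathcal L(H)=\sum_{i,j}\big(\delta(i,j)-h^H(i,j)\big),\qquad \mathcal U(H)=\mathcal L(\emptyset)-\mathcal L(H).\tag{1}$$

The *effort* $\mathcal E(H)$ is the number of cells that A\* expands using $h^H$, averaged over all $n^2$ start–goal pairs. The goal counts as expanded. Ties in $f$ are broken toward larger $g$, and remaining ties by any fixed polynomial-time rule. All three quantities can be computed in polynomial time for a given $H$.

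We use standard facts about A\* with a consistent heuristic $h$ [Pearl, 1984]. On a search from $i$ to $j$, each cell $v$ is expanded at most once, and then with $g(v)=\delta(i,v)$. It is expanded if $\delta(i,v)+h(v,j)<\delta(i,j)$, and it is not expanded if the reverse strict inequality holds.

### 3.2 Available Guarantees

Since $\mathcal U$ is submodular and monotonic, $q$ greedy steps achieve a $1-e^{-q/d}$ fraction of the best utility of $d$ landmarks [Nemhauser *et al.*, 1978]. For effort, the geometry of the grid gives a guarantee that requires no selection at all.

**Proposition 1** *On every map, $\mathcal E(H)\le3\sqrt n\;\mathcal E(H')$ for all $H$ and $H'$, including $H=\emptyset$.*

*Proof.* Consider a query of cost $C$. Every expanded cell is within $C$ of the start in both coordinates, so A\* expands at most $\min\{n,(2C+1)^2\}\le(2C+1)\sqrt n$ cells. It also expands every cell on the path it returns, and there are at least $2C/3+1$ of these. □

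The rest of the paper shows that both guarantees are essentially the best possible.

## 4 Sweeps

We first describe the combinatorial problem that our maps will encode.

### 4.1 Splitting Pairs

Take $m$ *pairs* of *wires*, where pair $\ell$ consists of $\ell^-$ and $\ell^+$. A *sweep* is a sequence $\pi_0,\dots,\pi_T$ of orderings of the $2m$ wires such that:

- **(S1)** $\pi_0=(1^+,1^-,\dots,m^+,m^-)$ and $\pi_1=(1^-,1^+,\dots,m^-,m^+)$;
- **(S2)** $\pi_{t+1}$ is obtained from $\pi_t$ by disjoint exchanges of neighboring wires;
- **(S3)** no two wires are exchanged with each other more than once.

In particular, $\ell^-$ precedes $\ell^+$ whenever $t\ge1$. For $0\le s\le2m$, the *prefix* $B(t,s)$ is the set of the first $s$ wires of $\pi_t$. A prefix *splits* a pair if it contains exactly one of the pair's wires.

### 4.2 Hardness of Splitting

Splitting many pairs with few prefixes is as hard as general coverage. To show this, we draw many lines through a grid of points and assign each line a set to be hit. Each line is then bent slightly so that it touches only the points in the columns of its set.

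**Lemma 1** *Fix $0<\eta<1$. Given a sweep and an integer $d$, it is NP-hard to distinguish these cases:*

- *Yes: some $d-2$ or fewer prefixes, all with $t\ge1$, together split every pair.*
- *No: for every $q\ge 0$, any $q$ prefixes leave at least an $e^{-q/d}-\eta$ fraction of the pairs unsplit.*

*The number of pairs may be assumed to exceed any given constant.*

*Proof.* Apply Lemma 5 (Appendix A) with $\gamma=\eta/4$. It provides a ground set $V$, a list $\mathcal F$ of subsets whose sizes are at most a constant $r\ge2$, and an integer $k$. Rename the elements so that $V=\{2,4,\dots,N-1\}$ with $N$ odd. Choose a prime $P$ between $C(N|\mathcal F|)^{2^{r+1}}$ and twice that number, where $C$ is a large constant depending on $\eta$ and $r$.

**Lines and labels.** The *points* are the integer pairs $(v,y)$ with $v\in V$ and $1\le y\le P^3+NP^2$. The *lines* are the integer pairs $\ell=(a,b)$ with $1\le a\le P^3$ and $1\le b\le P^2$. Set
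$$m=P^5,\qquad d=k(P^3+NP^2)+2.$$
Divide the residues modulo $P$ into intervals $I_F$, one for each $F\in\mathcal F$, whose sizes differ by at most one. Line $(a,b)$ has *label* $F$ if $b^r\bmod P\in I_F$. It *uses* the points $(v,a+bv)$ for which $v$ is in its label.

We show that these labels behave like random ones. Fix any set $X$ of points, and let $S_{a,b}=\{v\in V:(v,a+bv)\in X\}$. Let $G_F(a,b)$ indicate that $F\cap S_{a,b}=\emptyset$. For all integers $a,b$ we can write
$$G_F(a,b)=\prod_{j=1}^r\psi_j(a+bv_j),$$
where each $\psi_j$ takes values in $\{0,1\}$ and the $v_j$ list $F$. If $|F|<r$, we pad with $v_j=0$ and $\psi_j\equiv1$.

Let $\omega$ be the complex root of unity $\exp(2\pi\sqrt{-1}/P)$. We claim that, for $\xi\not\equiv0\pmod P$ and a uniformly random line,
$$\Big|\mathbb E_{a,b}\;\omega^{\xi b^r}G_F(a,b)\Big|\le(r/P)^{2^{-r}}+4r/P.\tag{2}$$
To see this, draw $z$ uniformly from $\{0,\dots,P-1\}^r$ and replace $(a,b)$ by $(a-\sum_jv_jz_j,\;b+\sum_jz_j)$. This changes the expectation by at most $2(rNP/P^3+rP/P^2)\le4r/P$. After the replacement, the argument of $\psi_j$ does not depend on $z_j$.

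Now fix $(a,b)$ and apply the Cauchy–Schwarz inequality $r$ times. The $j$th application removes the factors $\psi_j$ and takes a difference of the exponent between $z_j$ and an independent copy $z'_j$. This gives
$$\Big|\mathbb E_z\;\omega^{\xi(b+\sum_jz_j)^r}\prod_j\psi_j\Big|^{2^r}\le\mathbb E_{z,z'}\;\omega^{\xi\,r!\prod_j(z_j-z_j')}\le r/P.$$
The last step holds because the average over $z_r$ vanishes unless $z_j=z'_j$ for some $j<r$. This proves line 2.

The indicator of $I_F$ has a Fourier expansion whose constant term is within $1/P$ of $1/|\mathcal F|$. Its coefficient at $0<\xi<P$ has modulus at most $1/(2\min\{\xi,P-\xi\})$, and these bounds sum to at most $1+\ln P$. The fraction of lines that use no point of $X$ is therefore
$$\sum_F\mathbb E_{a,b}\big[\mathbf 1_{I_F}(b^r)\,G_F(a,b)\big]\;\ge\;\mathbb E_{a,b}\Big[\frac1{|\mathcal F|}\sum_FG_F(a,b)\Big]-\gamma.\tag{3}$$
Here the error is at most $|\mathcal F|\big(1/P+(1+\ln P)((r/P)^{2^{-r}}+4r/P)\big)$, which is below $\gamma$ by the choice of $P$.

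**Curves.** Replace line $\ell=(a,b)$ by a curve over $[1,N]$. It has height $a+bx+\theta_\ell(x)$ at each integer $x$ and is straight between consecutive integers. The offset $\theta_\ell(x)$ is zero if $x$ is in the label of $\ell$. Otherwise it comes from $2m^2$ equally spaced rationals in $(0,\frac12)$.

Curves with equal $b$ never meet, and the height difference of curves with different $b$ is strictly monotone. So two curves meet at most once.

We choose the offsets one curve at a time, first at even $x$ and then at odd $x$. Each nonzero offset must give a height different from those of all earlier curves at $x$. At odd $x$, the new curve must also avoid every meeting point of two earlier curves with abscissa in $(x-1,x+1)$. Each requirement excludes at most one offset and there are fewer than $2m^2$ requirements, so a valid choice exists.

No two curves now meet at an odd integer, so every meeting is a crossing inside $(1,N)$. Three curves can meet only at an even integer. Curves that meet there have equal offsets, which must be zero. Hence any location on three or more curves is a point that they all use.

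**The sweep.** Number the curves by their height at $x=1$, give each a pair of wires, and begin as in (S1). Process all crossings and all used points from left to right, breaking ties arbitrarily. Between these events, the pairs appear in the vertical order of their curves, with $\ell^-$ immediately before $\ell^+$.

The curves $\ell_1,\dots,\ell_c$ through an event are consecutive. We rearrange their wires by two bubble sorts:
$$(\ell_1^-,\ell_1^+,\dots,\ell_c^-,\ell_c^+)\to(\ell_1^-,\dots,\ell_c^-,\ell_1^+,\dots,\ell_c^+)\to(\ell_c^-,\ell_c^+,\dots,\ell_1^-,\ell_1^+).\tag{4}$$
The first exchanges only $\ell_i^+$ with $\ell_j^-$ for $i<j$. The second undoes none of these exchanges, and neither sort exchanges the two wires of a pair. Since curves meet at most once, (S3) holds, and the sweep is built in polynomial time.

For each used point, the middle ordering on line 4 has a prefix with $t\ge1$ that splits the pairs of all lines using the point. Conversely, any prefix splits at most one pair, or only pairs from a single event. So it splits at most two pairs, or only pairs whose lines use a common point.

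**The two cases.** Suppose $k$ elements meet every member of $\mathcal F$. Every line uses a point in one of their columns, and these columns hold $d-2$ points. This gives the Yes case.

Suppose instead that we are in the No case of Lemma 5, and take $q$ prefixes. We may assume $q\le d\ln(1/\eta)$, since otherwise there is nothing to prove. There is a set $X$ of at most $q$ points such that all but $2q$ of the split pairs belong to lines using a point of $X$.

Each point has the form $(v,a+bv)$ for at most $P^2$ lines, so $\mathbb E|S_{a,b}|\le q/P^3$. By line 3, Lemma 5 and Jensen's inequality, the unsplit fraction is at least
$$e^{-q/(kP^3)}-2\gamma-2q/m.$$
Finally, $d/(kP^3)\le1+(N+2)/P$ and $d/m\le3N/P^2$. For large $C$, the fraction is thus at least $e^{-q/d}-\eta$. □

## 5 Hard Game Maps

We now turn a sweep into a map in which prefixes become locations and pairs of wires become pairs of rooms.

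### 5.1 Construction

Let $\kappa\ge8$ be a constant integer, to be fixed later, and set
$$J=(T+1)(2m+1),\qquad R=J^\kappa,\qquad M=J^4R,\qquad w=R+2.$$
Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The map has three kinds of parts, and all other cells are closed.

- The *junction* $\langle t,s\rangle$ is the cell $(tw,sM)$, for $0\le t\le T$ and $0\le s\le2m$. Its prefix is $B(t,s)$, and it splits the pairs that this prefix splits.
- A *link* is the row of cells between $\langle t,s\rangle$ and $\langle t+1,s\rangle$. It is present exactly when $B(t,s)=B(t+1,s)$.
- A *shaft* joins $\langle t,s\rangle$ to $\langle t,s+1\rangle$, for every $t$ and every $s<2m$.

To describe a shaft, use coordinates in which its junctions are $(0,-2)$ and $(0,M-2)$. A *wide* shaft consists of the *room*
$$\{(x,y):0\le x\le R,\;\;0\le y\le2R,\;\;-1\le y-x\le R+1\},$$
the cells $(0,-1)$ and $(R,2R+1)$, the row $(x,2R+2)$ for $0\le x\le R$, and the column $(0,y)$ for $2R+3\le y\le M-3$. The *core* of the room is the set of its $Z=(R+1)^2$ cells with $0\le y-x\le R$. A *narrow* shaft is the same, except that it keeps only those room cells with $x=0$ or $y-x\ge R-1$.

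```
J # # #     y = M-2
. # # #
:
. # # #
. . . #     y = 2R+2
# # . #
# . o #     y = 2R
. o o #
o o o #
o o . #
o . # #     y = 0
. # # #
J # # #     y = -2
```
*Figure 1: A wide shaft with $R=2$, drawn without links. Junctions are* `J`*, core cells are* `o`*, other open cells are dots, and closed cells are* `#`*.*

The shaft from $\langle t,2\ell-1\rangle$ to $\langle t,2\ell\rangle$ is wide for $t\in\{0,1\}$ and $1\le\ell\le m$, and we call its core $K(t,\ell)$. All other shafts are narrow. The cores $K(0,\ell)$ and $K(1,\ell)$ are *twins*. The bitmap has polynomial size.

Since corners cannot be cut, links and shafts can be entered only from their junctions, and rooms only at $(0,0)$ and $(R,2R)$.

The octile distance is exact within a core. Indeed, an optimal obstacle-free route uses two neighboring compass directions, and both $x$ and $y-x$ are monotone along it. The route therefore stays in the core, and the cells beside its diagonal moves are in the room.

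In particular, a core cell $(x,y)$ is at distance $y+x/2$ from $(0,0)$ and $5R/2-(y+x/2)$ from $(R,2R)$. A narrow shaft retains one optimal route between these two cells. So every shaft has the same end-to-end length,
$$\Lambda=M+3R/2.$$
For a core cell $i$, let $\lambda(i)\le2+5R/2$ be its distance to the lower junction within its shaft. Its distance to the upper junction within the shaft is $\Lambda-\lambda(i)$.

### 5.2 Distances and Heuristics

Travel between junctions costs one shaft for each wire on which their prefixes differ.

**Lemma 2** *For any two junctions,*
$$\delta(\langle t_0,s_0\rangle,\langle t,s\rangle)=\Lambda\,|B(t_0,s_0)\mathbin\triangle B(t,s)|+w\,|t-t_0|.\tag{5}$$

*Proof.* Traversing a shaft costs at least $\Lambda$, changes the prefix by one wire, and preserves $t$. Traversing a link costs $w$, changes $t$ by one, and preserves the prefix. This gives the lower bound.

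For the upper bound, write $B_0=B(t_0,s_0)$ and induct on $t\ge t_0$. When $t=t_0$, the shafts provide the path. Consider $\langle t+1,s\rangle$. If a link joins it to $\langle t,s\rangle$, we are done.

Otherwise, the wires $u$ and $v$ in positions $s$ and $s+1$ of $\pi_t$ are exchanged. By (S2), the links at $s-1$ and $s+1$ are present, so the bound holds at $\langle t+1,s\pm1\rangle$. With $B=B(t+1,s)$, the prefixes of these two junctions are $B\setminus\{v\}$ and $B\cup\{u\}$. By (S3), $u$ precedes $v$ in $\pi_{t_0}$, so $v\notin B_0$ or $u\in B_0$. One of the two prefixes is therefore one wire closer to $B_0$ than $B$ is, and one more shaft completes the path. □

In particular, the map is connected. To measure how well a landmark $p$ separates twins, define
$$\Delta_\ell(p)=\delta(p,\langle0,2\ell-1\rangle)-\delta(p,\langle1,2\ell-1\rangle).$$
The prefixes of these two junctions differ only in that the first contains $\ell^+$ and the second contains $\ell^-$. Line 5 gives
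$$\Delta_\ell(\langle t,s\rangle)=\begin{cases}\pm(2\Lambda+w)&\text{if }\langle t,s\rangle\text{ splits }\ell,\\ \pm w&\text{otherwise,}\end{cases}\tag{6}$$
where the sign is positive for $t\ge1$ and negative for $t=0$.

Splitting every pair makes the heuristic exact between all core cells. Exactness matters here, since an error comparable to the size of a room could let A\* expand much of that room.

**Lemma 3** *For $i\in K(t,\ell)$ and $j\in K(t',\ell')$,*
$$\delta(i,j)=2(\ell'-\ell)\Lambda+w|t-t'|+\lambda(j)-\lambda(i)\quad\text{if }\ell<\ell',\tag{7}$$
$$\delta(i,j)=2\Lambda+w-\lambda(i)-\lambda(j)\quad\text{if the cores are twins.}\tag{8}$$
*Moreover, suppose $H$ contains $\langle0,0\rangle$, $\langle1,0\rangle$, and junctions with first index at least 1 that together split every pair. Then $h^H(i,j)=\delta(i,j)$ for all core cells $i$ and $j$.*

*Proof.* Let $c$ be any junction. By line 5, its distances to the two ends of the shaft containing $i$ differ by exactly $\Lambda$. Hence
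$$\delta(c,i)=\delta(c,\langle t,2\ell-1\rangle)\pm\lambda(i).\tag{9}$$
The sign is negative exactly when the prefix of $c$ contains the wire in position $2\ell$ of $\pi_t$. That wire is $\ell^-$ for $t=0$ and $\ell^+$ for $t=1$.

If $\ell<\ell'$, take $c=\langle t,0\rangle$, whose prefix is empty. By lines 5 and 9, $\delta(c,j)-\delta(c,i)$ equals the right side of line 7. This is also the cost of walking from $i$ up to $\langle t,2\ell\rangle$, across the link if $t\ne t'$, and up to $j$.

For twins, say $t=1$ and $t'=0$. Take any junction $c$ with first index at least 1 that splits $\ell$; one such junction is $\langle1,2\ell-1\rangle$. Its prefix contains $\ell^-$ but not $\ell^+$. By lines 6 and 9, $\delta(c,j)-\delta(c,i)$ equals the right side of line 8. This is also the cost of walking from $i$ up to $\langle1,2\ell\rangle$, across the link, and down to $j$.

In both cases the lower bound $h_c(i,j)$ equals the cost of a walk, so both equal $\delta(i,j)$. The set $H$ contains a suitable $c$ in each case, and within a single core the default heuristic is exact. □

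Conversely, no cell of the map separates more twins than some junction does.

**Lemma 4** *For every open cell $p$ there is a junction $c(p)$ with the following property. If $c(p)$ does not split $\ell$, then $h_p(i,j)\le6R+6$ for all $i\in K(0,\ell)$ and $j\in K(1,\ell)$.*

*Proof.* Let $c$ and $c'$ be the ends of the link or shaft containing $p$, with $c=c'=p$ if $p$ is a junction. For every junction $z$,
$$\delta(p,z)=\min\{\delta(p,c)+\delta(c,z),\;\delta(p,c')+\delta(c',z)\}.$$
It follows that $\Delta_\ell(p)$ lies between $\Delta_\ell(c)$ and $\Delta_\ell(c')$.

The prefixes of $c$ and $c'$ differ in at most one wire, so one of them splits every pair that the other splits. Call that junction $c(p)$. If it does not split $\ell$, line 6 gives $|\Delta_\ell(p)|\le w$. Thus $h_p(i,j)\le w+\lambda(i)+\lambda(j)\le6R+6$. □

### 5.3 Optimality Analysis

Together, these lemmas give a single gap for all three objectives.

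**Theorem 1** *Fix $0<\varepsilon<1/4$. Given a map with $n$ open cells and a budget $d$, with $\mathcal L$ and $\mathcal E$ as defined in Section 3, it is NP-hard to distinguish these cases:*

- *Yes: some $H$ with $|H|\le d$ has $\mathcal L(H)\le n^{-1/2+\varepsilon}\mathcal L(\emptyset)$ and $\mathcal E(H)\le n^{1/2+\varepsilon}$.*
- *No: every $H$ with $|H|\le d/\varepsilon$ has $\mathcal L(H)\ge(e^{-|H|/d}-\varepsilon)\mathcal L(\emptyset)$ and $\mathcal E(H)\ge n^{1-\varepsilon}$.*

*The maps have $\mathcal L(\emptyset)>0$, and $n$ may be assumed to exceed any given constant.*

*Proof.* Apply Lemma 1 with $\eta=\frac12e^{-1/\varepsilon}<\varepsilon/2$, and build the map with $\kappa=\lceil4/\varepsilon\rceil$. We may assume that $J$ is large. There are $O(JM)$ cells outside the cores, and by Lemma 2 all distances are $O(JM)$. Also,
$$R^2\le n=O(JZ)=O(JR^2),\qquad J^8\le n^{4/\kappa}\le n^{\varepsilon}.\tag{10}$$

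**Loss of the default.** We divide the ordered pairs of cells into four groups.

1. There are $O(J^2MZ)$ pairs that include a cell outside the cores. They contribute $O(J^3M^2Z)=MZ^2\cdot O(J^7/R)$.
2. Pairs within one core contribute nothing.
3. For cores with $\ell\ne\ell'$, vertical displacement gives $h_{\rm oct}\ge2|\ell-\ell'|M-2R$. By line 7, each error is $O(JR)$. These pairs contribute $O(J^3RZ^2)=MZ^2\cdot O(1/J)$.
4. There are $2mZ^2$ pairs in twin cores. Each has $h_{\rm oct}=O(R)$ and, by line 8, $\delta=2M\pm O(R)$.

Adding the groups,
$$\mathcal L(\emptyset)=4mMZ^2\,\big(1\pm O(1/J)\big).\tag{11}$$

**Yes case.** Choose $H$ as in Lemma 3, which takes at most $d$ landmarks. Only the first group has any remaining error, so $\mathcal L(H)=O(J^7/R)\,\mathcal L(\emptyset)$. By line 10, this factor is $O(J^{7.5}/\sqrt n)$, and hence at most $n^{-1/2+\varepsilon}$.

Now run A\* between core cells $i$ and $j$, and let $C=\delta(i,j)$. The start has $f=C$, so by consistency every expanded cell has $f=C$. Suppose a core cell $v\ne j$ is expanded. Its heuristic value is exact, so it lies on a shortest path from $i$ to $j$.

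From then until the search ends, the first unexpanded cell after $v$ on that path is in the open list, with $f=C$ and $g\ge g(v)+1$. By the tie-breaking rule, every later expansion has $g\ge g(v)+1$. So at most $C+1$ core cells are expanded, and $O(JM)$ cells in total.

The other queries form an $O(JM/n)$ fraction of all queries, and each takes at most $n$ expansions. Thus $\mathcal E(H)=O(JM)=O(J^5\sqrt n)$, which is at most $n^{1/2+\varepsilon}$.

**No case.** Let $|H|\le d/\varepsilon$, and call $\ell$ *missed* if no junction $c(p)$ with $p\in H$ splits it. By Lemma 1, the fraction $\rho$ of missed pairs satisfies
$$\rho\ge e^{-|H|/d}-\eta>0.\tag{12}$$
Between the twins of a missed pair, Lemma 4 gives $h^H=O(R)$. Lines 8 and 11 then give
$$\mathcal L(H)\ge2\rho mZ^2\big(2M-O(R)\big)\ge(e^{-|H|/d}-\varepsilon)\,\mathcal L(\emptyset).$$

Finally, fix one missed pair, and take a start $i$ and goal $j$ in its two twin cores. Every cell $v$ in the core of $i$ has
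$$\delta(i,v)+h^H(v,j)=O(R)<\delta(i,j),$$
so A\* expands all $Z$ of them. There are at least $Z^2$ such queries. Hence $\mathcal E(H)\ge Z^3/n^2=\Omega(n/J^3)$, which is at least $n^{1-\varepsilon}$. □

This gap matches the two guarantees of Section 3.2.

**Theorem 2** *Fix $\beta\ge1$ and $\varepsilon>0$, and assume P ≠ NP. In the setting of Section 3, consider a polynomial-time algorithm that receives a map and a budget $d$ and returns a set $H$ of at most $\beta d$ landmarks. It cannot guarantee any one of the following:*

$$\text{(a)}\quad\mathcal U(H)\ge(1-e^{-\beta}+\varepsilon)\max_{|H'|\le d}\mathcal U(H'),$$
$$\text{(b)}\quad\mathcal E(H)\le n^{1/2-\varepsilon}\min_{|H'|\le d}\mathcal E(H'),$$
$$\text{(c)}\quad\mathcal L(H)\le n^{1/2-\varepsilon}\min_{|H'|\le d}\mathcal L(H').$$

*Proof.* Apply Theorem 1 with a parameter $\varepsilon'\le1/\beta$ that is sufficiently small in terms of $\varepsilon$ and $\beta$. Run the algorithm and evaluate its output. The following bounds hold.

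| Guarantee | Quantity | Yes case | No case |
|---|---|---|---|
| (a) | $\mathcal U(H)/\mathcal L(\emptyset)$ | $\ge(1-e^{-\beta}+\varepsilon)(1-n^{-1/4})$ | $\le1-e^{-\beta}+\varepsilon'$ |
| (b) | $\mathcal E(H)$ | $\le n^{1-\varepsilon+\varepsilon'}$ | $\ge n^{1-\varepsilon'}$ |
| (c) | $\mathcal L(H)/\mathcal L(\emptyset)$ | $\le n^{\varepsilon'-\varepsilon}$ | $\ge e^{-\beta}-\varepsilon'$ |

For large $n$ the two ranges in each row are disjoint, so any of the three guarantees would distinguish the cases in polynomial time. □

### 5.4 Directed Heuristics

Rayner *et al.* [2013] also introduce *directed* differential heuristics. Each landmark $p$ then offers two separately selectable candidates, $\max\{0,\delta(i,p)-\delta(j,p)\}$ and $\max\{0,\delta(p,j)-\delta(p,i)\}$. The same limits apply to these, even though our maps are undirected.

**Corollary 1** *Theorems 1 and 2 also hold when $H$ is selected from the $2n$ directed differential heuristics of the map.*

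*Proof.* Use the same map with budget $2d$. In the Yes case, select both heuristics of each landmark.

For the No case, we claim that every cell $p$ has $\Delta_\ell(p)\ge-w$ for all $\ell$, or $\Delta_\ell(p)\le w$ for all $\ell$. This follows from line 6 and the proof of Lemma 4, unless $p$ is on a link between $t=0$ and $t=1$. The ends of such a link split no pair, so there $|\Delta_\ell(p)|\le w$.

Consequently, for each directed heuristic there is a $t\in\{0,1\}$ such that it is $O(R)$ on all queries from $K(1-t,\ell)$ to $K(t,\ell)$, for all $\ell$. Partition $H$ into $H_0$ and $H_1$ according to this $t$. Only members of $H_t$ can exceed that bound on queries from $K(t,\ell)$ to $K(1-t,\ell)$.

By Lemmas 1 and 4, $h^H=O(R)$ on those queries for at least an $e^{-|H_t|/d}-\eta$ fraction of the pairs $\ell$. By convexity, the average of this fraction over the two directions is at least $e^{-|H|/(2d)}-\eta$. This replaces line 12, and the rest of the proof is unchanged. □

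## 6 Conclusion

This paper determined how far the guarantees for selecting differential heuristics can be improved on game maps with the octile default and uniform weights. Unless P = NP, greedy selection has the best possible constant for utility, and the empty selection has the best possible exponent for A\* effort.

These are worst-case results on large, specially built maps. The budget grows with the map, as it must, since a fixed budget permits exhaustive search. The arguments rely on the default heuristic, and we make no claim about a zero default. Explaining why utility maximization reduces search on real game maps will therefore require some property beyond their being two-dimensional grids.

## A Coverage with Sets of Bounded Size

The following is a form of the theorem of Feige [1998], stated for hitting sets. Ezra *et al.* [2024, Proposition 3.2] give the extension to varying $|S|$. We include the standard argument because we also need the bound $r$.

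**Lemma 5** *For every $0<\gamma<1$ there is an $r\ge2$ for which the following is NP-hard. Given a set $V$, a nonempty list $\mathcal F$ of subsets of size at most $r$, and $1\le k\le|V|$, distinguish these cases:*

- *Yes: some $k$ elements meet every member of $\mathcal F$.*
- *No: every $S\subseteq V$ is disjoint from at least an $e^{-|S|/k}-\gamma$ fraction of $\mathcal F$.*

*Proof.* We reduce from Label Cover. An instance is a bipartite graph on $X\cup Y$, regular on each side, with a map $\phi_{xy}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $xy$ if $\phi_{xy}$ sends the label of $x$ to the label of $y$. For every $\tau>0$ there are constant alphabets for which it is NP-hard to tell whether all edges, or at most a $\tau$ fraction, can be satisfied [Arora *et al.*, 1998; Raz, 1998; Feige, 1998].

Let $\beta_0=\ln(1/\gamma)$. Choose $q\ge2$ such that $(1-1/q)^{q\beta}\ge e^{-\beta}-\gamma/3$ for all $\beta\in[0,\beta_0]$. Set $\mu=\lceil3q\beta_0/\gamma\rceil$ and $\tau=\gamma/(3q^2\mu^2)$.

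Let $V=X\times\Sigma$, $k=|X|$ and $r=q|\Sigma|$. For each $y\in Y$, each sequence $x_1,\dots,x_q$ of its neighbors, and each $z:\Sigma'\to\{1,\dots,q\}$, the list $\mathcal F$ contains
$$\{(x_j,\sigma):1\le j\le q,\;\;z(\phi_{x_jy}(\sigma))=j\}.$$
If a labeling satisfies every edge, select $(x,\text{label of }x)$ for every $x$. These $k$ elements meet the displayed set at $j=z(\text{label of }y)$.

Suppose instead that at most a $\tau$ fraction can be satisfied. Let $|S|=\beta k$, where we may assume $\beta\le\beta_0$. Draw a member of $\mathcal F$ uniformly, so that each $x_j$ is uniform in $X$. Write $S_x=\{\sigma:(x,\sigma)\in S\}$ and $A_j=\phi_{x_jy}(S_{x_j})$.

If the $A_j$ are pairwise disjoint, the probability over $z$ of missing $S$ is at least $(1-1/q)^{\sum_j|S_{x_j}|}$. By Jensen's inequality, the unconditional mean of this expression is at least $(1-1/q)^{q\beta}\ge e^{-\beta}-\gamma/3$. It remains to show that the $A_j$ overlap with probability at most $2\gamma/3$.

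By Markov's inequality, some $|S_{x_j}|$ exceeds $\mu$ with probability at most $\gamma/3$. Let $\zeta$ be the probability that $|S_{x_1}|,|S_{x_2}|\le\mu$ and $A_1\cap A_2\ne\emptyset$. Label each $x$ with a random member of $S_x$. Independently, label each $y$ with the image of a random member of $S_{x'}$, for a random neighbor $x'$. Use arbitrary labels where these sets are empty.

This labeling satisfies an expected fraction of at least $\zeta/\mu^2$ of the edges, so $\zeta\le\mu^2\tau$. A union bound over pairs of indices adds at most $q^2\mu^2\tau=\gamma/3$. □
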